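\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,mathtools,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\EE{\mathcal{E}}
\def\e{\varepsilon}
\def\one{\mathbf{1}}
\def\tran{\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{The Capacity of Sparse Polynomial Threshold Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
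We study the storage of $K$ input-target associations by a layer of $m$ threshold neurons with $n$ inputs and sparse targets. Baldi and Vershynin located the phase transition for linear neurons, Gaussian inputs and i.i.d.\ targets, and asked what happens for binary inputs and for polynomial neurons. We locate it for neurons of every fixed degree $d$, inputs with i.i.d.\ sub-gaussian coordinates, and arbitrary targets chosen independently of the inputs. If the most active neuron must fire $s\le K/2$ times, the transition occurs at $2s\log(K/D)=D$, where $D=\binom nd$. This holds whenever $K\gg D$ and both $K$ and $m$ are subexponential in $n$. When $\log K\gg\log(mn)$, the simple Hebb rule attains the capacity. The main tool is a sharp lower bound on the half-space depth of empirical moments.
\end{abstract}

\maketitle

\section{Introduction}

A neuron that has to fire on only a few input patterns can store many more associations than it has synapses. This is one of the computational arguments for the sparse codes found in sensory systems; see \cite{BV} for the biological background. Here we determine the size of this gain for neurons that combine their inputs through a polynomial, and show that it does not depend on the distribution of the input coordinates.

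\subsection{Linear Neurons}

With balanced random targets, a linear threshold neuron with $n$ inputs stores about $2n$ associations \cite{Cover}. For targets that are active with a small probability $q$, Gardner's replica calculation \cite{Gardner} predicts a capacity of about $n/(2q\log(1/q))$. Tsodyks and Feigel'man \cite{TF} found the same asymptotics for a Hebbian rule, also by methods of physics. Rigorous results for Gaussian inputs include \cite{CS,Kuch}. Universality theorems such as \cite{BLM,MRSS} treat other inputs when the number $K$ of points is proportional to the dimension.

For $K\gg n$, Baldi and Vershynin \cite[Theorem~3.3]{BV} proved that the transition occurs at
$$
2Kq\log(K/n)=n,
$$
provided that the inputs are Gaussian, the targets of the $m$ neurons are i.i.d.\ Bernoulli with parameter $q$, and $Kq\gg\log m$. Their proof combines the theorem of Donoho and Tanner \cite{DT} on faces of Gaussian polytopes with the fact that such a polytope contains a large Euclidean ball, its round core.

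\subsection{Polynomial Neurons}

A neuron of degree $d$ has about $D=\binom nd$ weights. Recent work on Boolean tensors, such as \cite{Luh}, addresses samples of size close to $D$. The sparse transition for $d>1$ is posed as an open problem in \cite[Section~10.1]{BV}. The sufficient condition given there involves the squared sub-gaussian norm of a Boolean tensor. That quantity is at least of order $D/n$, so the condition does not allow $Kq$ beyond order $n$. Restricted isometry estimates \cite{GLPT,FJ} allow $Kq$ of order $D/\log^d(K/D)$. In a different model, a bilinear memory that matches Gaussian keys to Gaussian values, Barnfield, Kim, Nichani, Lee and Lu \cite{BKNLL} recently obtained a sharp threshold, also with a logarithm and the constant $2$.

Our main theorem contains that of \cite{BV} and goes beyond it in three ways. First, it gives both sides of the transition, with the exact constant, in every degree. Second, the input coordinates may have any sub-gaussian law, including a binary one, even when $K$ is nearly exponential in $n$. Third, the targets may have any dependence across neurons and memories, as long as they are independent of the inputs. To our knowledge, the sharp transition in this range was not known for any $d\ge2$, even for Gaussian inputs.

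\section{Basic Framework and Notation}

\subsection{Neural Maps and Tensors}

We fix a degree $d\ge1$ and let $n\to\infty$. For $x=(x(1),\ldots,x(n))$, let $x^{\otimes d}\in\R^D$ list the products of $d$ distinct coordinates of $x$. Throughout,
$$
D\coloneqq\binom nd,\qquad L\coloneqq\log(K/D).
$$
We write $a\ll b$ if $a/b\to0$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. The Heaviside function is $h(t)=\one_{\{t>0\}}$. Positive constants $c,C$ may change from line to line and depend on fixed parameters, but not on $n$.

\subsection{Input and Target Models}

Fix a sub-gaussian random variable $\xi$ with mean $0$ and variance $1$. The inputs $x_1,\ldots,x_K$ are drawn independently from the law $\mu$ of a vector of $n$ independent copies of $\xi$. Affine changes of variables preserve the degree of a polynomial, so this model also covers $\{0,1\}$-valued coordinates with any fixed bias.

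The targets $y_1,\ldots,y_K\in\{0,1\}^m$ are deterministic. Random targets independent of the inputs are handled by conditioning. The targets enter our result only through their {\em load}
$$
s\coloneqq\max_{i\le m}\ \min\big(\#\{k: y_k(i)=1\},\ \#\{k: y_k(i)=0\}\big).
$$
For a given neuron, we call the points with the rarer label white and the others black.

\subsection{Obstacle}

A polynomial neuron is a linear neuron acting on a vector of features, but these features are far from Gaussian. The polynomial $1-\frac1n(\sum_jx(j))^2$ has mean $0$ and variance $2+o(1)$, and it never exceeds $1$. Hence, in orthonormal coordinates, the convex hull of the feature vectors contains no large ball centered at their mean, however large $K$ is. The round core used in \cite{BV} does not exist for $d\ge2$.

\subsection{Resolution}

We show that the mean of the white feature vectors nevertheless lies well inside this convex hull. Exposing the input coordinates one at a time, we dominate this mean in convex order by a Gaussian vector. We then dominate the Gaussian vector by the moment vector of a randomly tilted version of $\mu$. Each comparison loses a factor arbitrarily close to $1$, and the cost of the tilt gives the exact threshold.

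\section{Phase Transition}

\begin{definition}[Polynomial threshold maps]
The class $\mathcal T^d(n,m)$ consists of the maps $F=(h\circ P_1,\ldots,h\circ P_m)$, where the $P_i$ are real polynomials of degree at most $d$ in $n$ variables. The memories $(x_k,y_k)$ {\em can be stored} if some $F\in\mathcal T^d(n,m)$ satisfies $F(x_k)=y_k$ for every $k\le K$.
\end{definition}

\begin{question}
For which targets can the memories be stored with high probability?
\end{question}

\begin{theorem}[Phase transition]\label{thm:main}
Fix $d\ge1$, the law of $\xi$, and $\e\in(0,1)$. Suppose that
$$
K\gg D\qquad\text{and}\qquad\log(Km)\ll n,
$$
and let $y_1,\ldots,y_K\in\{0,1\}^m$ be any targets, with load $s$.
\begin{enumerate}[1.]
\item If $2s\log(K/D)(1+\e)<D$, the probability that the memories can be stored tends to $1$.
\item If $2s\log(K/D)(1-\e)>D$, this probability tends to $0$.
\end{enumerate}
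\end{theorem}

\begin{corollary}[Bernoulli targets]\label{cor:bern}
Suppose that the $y_k(i)$ are i.i.d.\ Bernoulli with parameter $q\le1/2$, independent of the inputs, and that $Kq\gg\log(2m)$. Then Theorem~\ref{thm:main} holds with $Kq$ in place of $s$. If $d=1$, the assumption $\log(Km)\ll n$ can be omitted.
\end{corollary}

\begin{proof}
Chernoff's inequality and a union bound give $s=(1+o(1))Kq$ with probability $1-o(1)$, which proves the first claim. Let $d=1$. The hypothesis of Part~1 forces $L\ll n$ and $\log m\ll n$. In Part~2 we may keep a single neuron and, passing to subsequences, assume that either $\log K\ll n$ or $\log K\ge cn$. The theorem covers the first case. In the second, keep $s'=\min(s,n)$ white points and enough black points to make a total of $K'=\lfloor n\exp(n/\sqrt{s'})\rfloor$. Then $K'\gg n$, $\log K'\ll n$ and $s'\log(K'/n)\gg n$, so even this subsample cannot be stored.
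\end{proof}

The case of $d=1$ and Gaussian $\xi$ is the theorem of \cite{BV}, whose proof also uses $q\le1/2$ and $Kq\to\infty$. Three observations illustrate the general result.
\begin{enumerate}
\item If $1\ll\log(1/q)\ll n$, a neuron of degree $d$ has capacity
$$
K=(1+o(1))\,\frac{D}{2q\log(1/q)}.
$$
This is Gardner's formula, with $D$ in place of $n$.
\item A quadratic neuron presented with $K=n^3$ binary patterns can single out a prescribed set of up to $(1+o(1))\,n^2/(4\log n)$ of them.
\item Some upper bound on $K$ is necessary when $d\ge2$. For uniform binary inputs and $K=3^n$, a single white point is likely to coincide with a black one, although $L\ll D$.
\end{enumerate}

Part~1 of Theorem~\ref{thm:main} is proved in Section~\ref{sec:hebb}. Part~2 rests on the following geometric result, proved in Appendix~\ref{a:depth}. It says that every half-space of the feature space that contains the empirical mean has probability at least about $e^{-D/2s}$.

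\begin{theorem}[Depth of empirical moments]\label{thm:depth}
Fix $\e\in(0,1)$ and let $n^{d-1}\ll s\ll n^d$. Draw $x_1,\ldots,x_s$ independently from $\mu$. With probability $1-o(1)$, every polynomial $P$ of degree at most $d$ with $\sum_{k\le s}P(x_k)\ge0$ satisfies
$$
\mu\{P\ge0\}\ge\exp\Big(-(1+\e)\frac D{2s}\Big).
$$
\end{theorem}

\begin{proof}[Proof of Part~2 of Theorem~\ref{thm:main}]
Consider a neuron with $s$ white points, and select $s_0=\lceil D/(2(1-\e)L)\rceil\le s$ of them. Since $1\ll L\ll n$, Theorem~\ref{thm:depth} applies to these points. With probability $1-o(1)$, every polynomial $P$ of degree at most $d$ that is nonnegative on them satisfies
$$
\mu\{P\ge0\}\ge p\coloneqq e^{-(1-\e^2)L}.
$$
These polynomials lie in a space of dimension $v=\binom{n+d}d=(1+o(1))D$, and there are at least $K/2$ black points. By \eqref{eq:net}, the probability that some set $\{P\ge0\}$ of measure at least $p$ contains no black point is at most
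$$
2(2eK/v)^v\,2^{-pK/4}.
$$
This tends to $0$, because $pK=De^{\e^2L}\gg DL$. Thus, with probability $1-o(1)$, no $P$ is nonnegative on the white points and negative on the black ones. A map storing the memories would give such a $P$, after a possible change of sign and a small shift of the constant term.
\end{proof}

\section{Computing threshold maps with the Hebb rule}\label{sec:hebb}

Write $X_k\coloneqq x_k^{\otimes d}$. In degree $d$, the simple Hebb rule produces the weight matrix
\begin{equation}\label{eq:hebb}
W=\sum_{k=1}^Ky_kX_k^\tran.
\end{equation}
Informally, below the threshold this rule makes so few errors that all of them can be repaired, and for large $K$ it makes none. A Hebbian construction followed by a repair is also used in \cite{BKNLL}, where the repair acts on reserved coordinates. Our repair uses restricted isometry.

\begin{theorem}[Hebbian storage]\label{thm:hebb}
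Fix $\e\in(0,1)$ and suppose that $K\gg D$ and $\log(Km)\ll n$. Suppose that each neuron has at most $D/(2(1+\e)L)$ targets equal to $1$. There is $b\in(0,1)$, depending only on $\e$, such that with probability $1-o(1)$ the memories are stored by a map
$$
F(x)=h(Wx^{\otimes d}-bD),
$$
with no argument of $h$ vanishing on the data. If also $\log K\gg\log(mn)$, one can take $W$ to be the matrix \eqref{eq:hebb}.
\end{theorem}

This implies Part~1 of Theorem~\ref{thm:main}: for a neuron whose rarer label is $0$, exchange the labels and change the sign of the polynomial.

\begin{proof}
Put $\Lambda=2(1+\e)L$. Fix $\eta,\delta\in(0,1/8)$ such that
\begin{equation}\label{eq:eta}
4\delta<\eta^2,\qquad(1+\e)\big((1-4\eta)^2-4\delta\big)>1.
\end{equation}
By Lemma~\ref{lem:rip}, there is an event $\EE$ of probability $1-o(1)$ on which
\begin{equation}\label{eq:rip}
(1-\delta)|\beta|^2\le\frac1D\Big|\sum_k\beta_kX_k\Big|^2\le(1+\delta)|\beta|^2
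\end{equation}
for all $\beta\in\R^K$ with at most $k_0=\lfloor c(n/L)^d\rfloor$ nonzero entries. This event is the same for all neurons. Choose an integer $r$ and a number $R$ such that
\begin{equation}\label{eq:rR}
L+\log(2m)\ll rL\ll n,\qquad
\frac rL\log\frac{5eK}r\ll R^2\ll\Big(\frac nL\Big)^{\min(d,2)}.
\end{equation}
The second choice is possible for $d=1$ because $r\log(5eK/r)=rL+r\log(5en/r)\ll n$. It is possible for $d\ge2$ because $r\ll n/L$ and $\log K\ll n$. Note that $r\ll R^2\ll k_0$.

\medskip
{\bf Step 1. Signal and noise.}
Fix one neuron, write $y_k\in\{0,1\}$ for its targets, and let $I=\{k:y_k=1\}$, so that $|I|\le D/\Lambda$. Define the noise $Z\in\R^K$ by
$$
\ip w{X_k}=y_k+Z_k,\qquad w\coloneqq\frac1D\sum_{l\in I}X_l.
$$
We claim that for large $n$, if $\beta$ is supported on a set $A$ with $|A|\le r$ and $|\beta|\le R$, then
\begin{equation}\label{eq:laplace}
\E e^{\Lambda\ip\beta Z}\one_\EE\le
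\exp\Big(\Lambda\Big[\frac{1+2\delta}2|\beta|^2+\delta\sqrt{|A|}\,|\beta|\Big]\Big).
\end{equation}
Put $Y=\sum_k\beta_kX_k$ and $T=D^{-1}\sum_{l\in I\setminus A}\ip Y{X_l}$. On $\EE$, the Gram matrix of $(X_k/\sqrt D)_{k\in A}$ is within $\delta$ of the identity. Hence $|\ip\beta Z-T|\le\delta\sqrt{|A|}\,|\beta|$, and it remains to bound $\E e^{\Lambda T}\one_\EE$.

If $d=1$, then $\Lambda T$ is the sum over $j\le n$ of the independent variables
$$
\frac\Lambda n\Big(\sum_{k\in A}\beta_kx_k(j)\Big)\Big(\sum_{l\in I\setminus A}x_l(j)\Big).
$$
Each has mean $0$, variance at most $a^2\coloneqq\Lambda|\beta|^2/n=o(1)$, and sub-exponential norm at most $Ca$. Therefore $\E e^{\Lambda T}\le(1+a^2/2+Ca^3)^n$, which gives \eqref{eq:laplace}.

If $d\ge2$, condition on $(x_k)_{k\in A}$. We may assume $0<|Y|^2\le(1+\delta)D|\beta|^2$. Then $\Lambda T=a\sum_{l\in I\setminus A}\zeta_l$, where $a=\Lambda|Y|/D$ and the $\zeta_l=\ip{Y/|Y|}{X_l}$ are independent, with mean $0$ and variance $1$. On $\EE$, each $\zeta_l$ equals $\bar\zeta_l\coloneqq\min(\zeta_l,\sqrt{2D})$. Moreover,
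$$
a\bar\zeta_l\le a(2D)^{1/2-1/d}|\zeta_l|^{2/d}\le\frac{CLR}n|\zeta_l|^{2/d},
\qquad\frac{LR}n\to0.
$$
Using $e^t\le1+t+\frac12t^2e^{t_+}$, $\E\bar\zeta_l\le0$ and the tail bound \eqref{eq:tail}, we obtain $\E e^{a\bar\zeta_l}\le\exp((1+o(1))a^2/2)$. Multiplying at most $D/\Lambda$ such factors proves \eqref{eq:laplace}.

\medskip
{\bf Step 2. Bounding the largest errors.}
Set the tolerance $t_k=\eta$ if $y_k=1$, and $t_k=1-4\eta$ if $y_k=0$. Define the errors
$$
v_k\coloneqq\sign(Z_k)\,(|Z_k|-t_k)_+.
$$
For $|A|=r$, the sphere of radius $R$ in $\R^A$ has an $(R/2)$-net of size at most $5^r$. If $|Z_A|>4R$, then $\ip\beta Z>2R^2$ for some $\beta$ in the net. For these $\beta$ the right side of \eqref{eq:laplace} is at most $e^{\Lambda R^2}$. By Markov's inequality and \eqref{eq:rR},
$$
\P\Big(\EE\cap\Big\{\max_{|A|=r}|Z_A|>4R\Big\}\Big)\le(5eK/r)^re^{-\Lambda R^2}=o(1/m).
$$
On the rest of $\EE$, the $r$ largest of the numbers $v_k^2$ sum to at most $16R^2$.

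\medskip
{\bf Step 3. Bounding the remaining errors.}
For large $n$, the variable $e_k\coloneqq\exp(\Lambda t_k(|Z_k|-t_k))$ dominates both $v_k^2$ and $\one_{\{v_k\ne0\}}$. Summing \eqref{eq:laplace} over the vectors $\beta=(\pm t_k)_{k\in A}$ gives
\begin{equation}\label{eq:prod}
\E\Big[\one_\EE\prod_{k\in A}e_k\Big]\le\prod_{k\in A}\pi_k\quad(|A|\le r),
\qquad\pi_k\coloneqq2e^{-\Lambda(t_k^2-4\delta)/2}.
\end{equation}
Since $K=De^L$ and $|I|\le D$, condition \eqref{eq:eta} gives $\sum_k\pi_k\le De^{-2c_1L}$ for some constant $c_1>0$.

Let $S$ be the sum of all but the $r$ largest $v_k^2$. The sum of $v_{k_1}^2\cdots v_{k_r}^2$ over ordered tuples of distinct indices is at least $S^r$. Thus $\E S^r\one_\EE\le(De^{-2c_1L})^r$, and
$$
\P\big(\EE\cap\{S>De^{-c_1L}\}\big)\le e^{-c_1Lr}=o(1/m).
$$
A union bound now shows that, with probability $1-o(1)$, the event $\EE$ holds and every neuron satisfies
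\begin{equation}\label{eq:energy}
|v|^2\le16R^2+De^{-c_1L}\ll k_0.
\end{equation}

\medskip
{\bf Step 4. Repair.}
We use a standard argument from compressed sensing \cite{CDD}. Suppose that $\sum_k\alpha_kX_k=0$. Split $\alpha$ into blocks $\alpha^0,\alpha^1,\ldots$ of $k_0$ entries, in decreasing order of magnitude. Then $\sum_{l\ge1}|\alpha^l|\le\|\alpha\|_1/\sqrt{k_0}$, and \eqref{eq:rip} gives $|\alpha^0|\le2\sum_{l\ge1}|\alpha^l|$. Hence $|\alpha|\le3\|\alpha\|_1/\sqrt{k_0}$. By duality and \eqref{eq:energy},
$$
\min_{w'}\max_k|\ip{w'}{X_k}-v_k|
=\max\Big\{\ip v\alpha:\ \sum_k\alpha_kX_k=0,\ \|\alpha\|_1\le1\Big\}
\le\frac{3|v|}{\sqrt{k_0}}\le\eta.
$$
For a minimizer $w'$, the response $\ip{w-w'}{X_k}$ is at least $1-2\eta$ if $y_k=1$, and at most $1-3\eta$ if $y_k=0$. We take $D(w-w')$ as the corresponding row of $W$, and $b=1-5\eta/2$.

Finally, suppose that $\log K\gg\log(mn)$. By \eqref{eq:prod} with $|A|=1$, the probability that $\EE$ holds and some neuron has $v\ne0$ is at most $mDe^{-2c_1L}=o(1)$. So we can take $w'=0$ for every neuron.
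\end{proof}

\section{Conclusion and Open Problems}

In the sparse regime, the capacity of a polynomial neuron is determined by its number of weights. The formula is the same for all fixed degrees and all i.i.d.\ sub-gaussian inputs. When $\log K\gg\log(mn)$, no learning algorithm has an asymptotically larger capacity than one pass of the Hebb rule.

Several cases remain outside Theorem~\ref{thm:main}. It does not cover targets chosen after seeing the inputs, inputs with dependent coordinates, or degrees that grow with $n$. It also stops short of $K=e^{cn}$, where we expect the threshold to depend on the law of $\xi$.

\appendix

\section{Depth of empirical moments: Proof of Theorem~\ref{thm:depth}}\label{a:depth}

Put $\ell\coloneqq D/(2s)$, so that $1\ll\ell\ll n$. We fix $\delta>0$, sufficiently small in terms of $\e$. In factors of the form $1+C\delta$, the constant $C$ is absolute.

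Let $p_0=1$, $p_1(t)=t$, $p_2,\ldots$ be the orthonormal polynomials of $\xi$ of degree at most $d$. The list ends early if $\xi$ takes at most $d$ values. There is a bounded function $u$ such that
\begin{equation}\label{eq:u}
\E u(\xi)p_1(\xi)=1,\qquad\E u(\xi)p_l(\xi)=0\quad(l\ne1),\qquad\E u(\xi)^2\le1+\delta.
\end{equation}
Indeed, the matrix of inner products between the functions $p_l\one_{[-R,R]}$ and the $p_l$ tends to the identity as $R\to\infty$. So a combination of the truncated functions satisfies the equalities, and it converges to $p_1$ in $L^2$. Put $U\coloneqq\sup|u|\ge1$.

\subsection{The linear case}

For $d=1$ a product tilt suffices, as in the work of Dyer, F\"uredi and McDiarmid \cite{DFM}. Let $z=\frac1s\sum_kx_k$. We must bound $\mu\{\ip w{x-z}\ge0\}$ from below, uniformly in $w$. Fix a small $c_0\le1/(2U)$ and put
$$
J=\{j:|z(j)|\le c_0\},\qquad\pi(t)=\min(\P\{\xi\ge t\},\P\{\xi\le t\}).
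$$
By independence of the coordinates,
\begin{equation}\label{eq:split}
\mu\{\ip w{x-z}\ge0\}\ge\mu(H)\prod_{j\notin J}\pi(z(j)),\qquad
H\coloneqq\Big\{\sum_{j\in J}w(j)(x(j)-z(j))\ge0\Big\}.
\end{equation}
Since $z(j)$ lies between the smallest and the largest $x_k(j)$, we have $\P\{\pi(z(j))\le t\}\le2st$. Also $\P\{j\notin J\}\le2e^{-cs}$. By the Cauchy--Schwarz inequality,
$$
\E\sum_{j\notin J}\log\frac1{\pi(z(j))}\le Cne^{-cs/2}\log(2s)=o(\ell).
$$
So the product in \eqref{eq:split} is $e^{-o(\ell)}$ with probability $1-o(1)$. By Chebyshev's inequality, we may also assume that $|z|^2=(2+o(1))\ell$.

Fix such a $z$, and let $\nu$ have density $f=\prod_{j\in J}(1+z(j)u(x(j)))$ with respect to $\mu$. Under $\nu$, the variables $x(j)-z(j)$, $j\in J$, are independent and centered, with variances at least $1/2$ and bounded fourth moments. Hence $\nu(H)\ge c$ by \eqref{eq:pz}. If $c_0$ is small enough, Taylor expansion shows that $\log f$ has $\nu$-mean at most $(1+2\delta)|z|^2/2$ and $\nu$-variance at most $C|z|^2$. Thus $f\le e^{(1+3\delta)\ell}$ with $\nu$-probability $1-o(1)$. It follows that $\mu(H)\ge\frac c2e^{-(1+3\delta)\ell}$, which proves the theorem for $d=1$.

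\subsection{Higher degrees: reduction to a convex set}

From now on $d\ge2$. A probability is called {\em negligible} if it is $O(n^{-p})$ for every $p$.

The products $p_\alpha(x)=\prod_jp_{\alpha_j}(x(j))$ of degree at most $d$ form an orthonormal basis of the polynomials of degree at most $d$, viewed as functions on the support of $\mu$. Define three vectors of such products:
\begin{itemize}
\item $\phi(x)$ lists those of degree between $1$ and $d$;
\item $\psi(x)\in\R^N$ lists those of degree between $0$ and $d-1$;
\item $\psi_j(x)\in\R^{N_j}$ lists the entries of $\psi(x)$ that involve only $x(1),\ldots,x(j-1)$.
\end{itemize}
Here $N$ is of order $n^{d-1}$, so $N\ll s$. Sorting by the last variable that occurs, we see that $\phi(x)$ consists of the {\em blocks} $x(j)\psi_j(x)$, $j=1,\ldots,n$, and of $O(N)$ {\em remainder} entries in which the last variable has degree at least $2$. We have $\sum_jN_j=D+O(N)$. A vector specified by its blocks is understood to have zero remainder.

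Put $T\coloneqq e^{(1+\e/2)\ell}$ and
$$
z\coloneqq\frac1s\sum_{k=1}^s\phi(x_k),\qquad
B\coloneqq\big\{\E_\mu f\phi:\ 0\le f\le T,\ \E_\mu f\le1\big\}.
$$
The set $B$ is convex. We will prove that
\begin{equation}\label{eq:goal}
\dist\big((1+\delta)z,B\big)\to0\quad\text{in probability}.
\end{equation}

Let us first deduce the theorem. Polynomials that are constant on the support of $\mu$ are trivial. So let $P=\ip w\phi-b$, with $|w|=1$ and $\ip wz\ge b$. By \eqref{eq:hyper} and \eqref{eq:pz}, $\mu\{\ip w\phi\ge c_1\}\ge c_1$ for a constant $c_1>0$. This settles the case $b\le c_1$.

Suppose that $b>c_1$ and that the distance in \eqref{eq:goal} is less than $\delta c_1/2$. Then some $f$ as in the definition of $B$ satisfies $\E_\mu f\ip w\phi\ge b+\delta c_1/2$. By H\"older's inequality and \eqref{eq:hyper},
$$
\frac{\delta c_1}2\le\E_\mu fP\le T\,\E_\mu\ip w\phi\one_{\{P\ge0\}}\le C_pT\,\mu\{P\ge0\}^{1-1/p}.
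$$
Fix $p$ with $(1+\e/2)/(1-1/p)<1+\e$. Since $\ell\to\infty$, we obtain $\mu\{P\ge0\}\ge e^{-(1+\e)\ell}$ for large $n$, uniformly in $P$.

\subsection{From empirical moments to a Gaussian vector}

Sub-gaussian vectors are dominated in convex order by a constant multiple of a Gaussian vector \cite{vH}. We need a constant close to $1$, and we obtain it by adding noise first. Below, $\gamma$ and $\gamma'$ are independent standard normal variables, independent of everything else.

\begin{lemma}[Comparison on the line]\label{lem:line}
There are $\tau>0$ and a bounded random variable $V>0$ with $\E V\le1+2\delta$ such that every convex Lipschitz function $G:\R\to\R$ satisfies
$$
\E G(\xi+\tau\gamma')\le\E G(\sqrt V\gamma+\tau\gamma').
$$
\end{lemma}

\begin{proof}
Let $V=\tau^2$ with probability $\delta/\tau^2$, and $V=1+\delta$ otherwise. The second derivative of $y\mapsto\E G(y+\tau\gamma')$ is the convolution of the positive measure $G''$ with a Gaussian density. It is therefore a positive mixture of the functions $\exp(\beta y-y^2/(2\tau^2))$, $\beta\in\R$. Both $\xi$ and $\sqrt V\gamma$ are centered. By Taylor's formula, it suffices to show that $\E H_\beta(\xi)\le\E H_\beta(\sqrt V\gamma)$ for all $\beta$, where
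$$
H_\beta(y)\coloneqq y^2\int_0^1(1-t)\exp\Big(\beta ty-\frac{t^2y^2}{2\tau^2}\Big)\,dt.
$$
We have $\E H_\beta(\xi)\le\frac12\E\xi^2e^{|\beta\xi|}$. This is at most $(1+\delta/2)/2$ for $|\beta|\le\beta_0$, and at most $Ce^{C\beta^2}$ for all $\beta$, where $\beta_0>0$ and $C$ do not depend on $\tau$.

In $\E H_\beta(\sqrt V\gamma)$, symmetry lets us replace $e^{\beta ty}$ by $\cosh(\beta ty)\ge1$. The value $V=1+\delta$ then contributes at least
$$
\Big(1-\frac\delta{\tau^2}\Big)\frac{1+\delta}2\,\E\gamma^2e^{-\gamma^2/\tau^2}.
$$
Keeping only $t\ge1/2$, the value $V=\tau^2$ contributes at least
$$
\frac\delta8\,\E\gamma^2\cosh(\beta\tau\gamma/2)\,e^{-\gamma^2/2}\ge\frac\delta{24}e^{\beta^2\tau^2/16}.
$$
For large $\tau$, the first bound handles $|\beta|\le\beta_0$ and the second handles $|\beta|\ge\beta_0$.
\end{proof}

The next proof replaces one block at a time, a standard way to tensorize the convex order; see e.g.\ \cite{DP}.

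\begin{lemma}[Upper comparison]\label{lem:upper}
Let $\lambda=(1+2\delta)/\sqrt s$, and let $g$ have independent standard Gaussian blocks $g_j\in\R^{N_j}$. There is a random vector $\tilde z$ with $|z-\tilde z|\to0$ in probability such that
$$
\E G(\tilde z)\le\E G(\lambda g)+o(1)
$$
uniformly over convex $2$-Lipschitz functions $G$.
\end{lemma}

\begin{proof}
Let $\EE_j$ be the event that $|\psi_j(x_k)|^2\le2N$ for all $k\le s$. Let $\tilde z$ have blocks
$$
\tilde z_j=\one_{\EE_j}\,\frac1s\sum_kx_k(j)\psi_j(x_k).
$$
By Lemma~\ref{lem:cov}, all the $\EE_j$ hold with probability $1-o(1)$. The remainder of $z$ has expected squared norm $O(N/s)$. Hence $|z-\tilde z|\to0$ in probability.

Condition on the first $j-1$ coordinates of all the points, and write $v_k=\psi_j(x_k)$. Let $H$ be a convex $2$-Lipschitz function on $\R^{N_j}$, which may depend on these coordinates. On $\EE_j$ we claim that
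\begin{equation}\label{eq:block}
\E H(\tilde z_j)
\le\E H\Big(\frac1s\Big[\sum_kx_k(j)v_k+\sqrt{\delta s}\,g_j\Big]\Big)
\le\E H\Big(\frac1s\Big[\sum_k\sqrt{V_k}\gamma_kv_k+\sqrt{\delta s}\,g_j\Big]\Big),
\end{equation}
where $V_k,\gamma_k$ are independent copies of $V,\gamma$. The first inequality is Jensen's. For the second, note that $\tau^2|v_k|^2\le\delta s$ for large $n$. So for each $k$, the vector $\sqrt{\delta s}\,g_j$ is distributed as $\tau\gamma'v_k$ plus an independent Gaussian vector. We can therefore apply Lemma~\ref{lem:line} to one summand at a time.

Given the $V_k$, the last argument of $H$ in \eqref{eq:block} is Gaussian, with covariance
$$
\Sigma=s^{-2}\Big(\sum_kV_kv_kv_k^\tran+\delta sI\Big).
$$
If $\Sigma\preceq\lambda^2I$, the expectation of $H$ at this vector is at most $\E H(\lambda g_j)$. In any case it is at most $H(0)+2\sqrt{\tr\Sigma}\le\E H(\lambda g_j)+C$. Outside $\EE_j$, we have $H(\tilde z_j)=H(0)\le\E H(\lambda g_j)$. By Lemma~\ref{lem:cov}, the unconditional probability that $\Sigma\not\preceq\lambda^2I$ is negligible, uniformly in $j$.

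Now take $H(y)=\E_gG(\tilde z_1,\ldots,\tilde z_{j-1},y,\lambda g_{j+1},\ldots,\lambda g_n)$, remove the conditioning, and sum the resulting inequalities over $j$.
\end{proof}

\subsection{From a Gaussian vector to a tilted measure}

We construct a random measure whose moment vector is approximately Gaussian. The construction is discrete, and was motivated by martingale embeddings through stochastic localization \cite{EMZ}. Put $\omega=U\sqrt{\pi/2}$ and
$$
\sigma(t)\coloneqq U^{-1}\E\sign(\omega t+\gamma).
$$
This function is odd, $|\sigma|\le1/U$, and $\sigma'(t)=e^{-\omega^2t^2/2}$. Let $\theta$ have independent blocks $\theta_j\sim N(0,\kappa^2I_{N_j})$, where
$$
\kappa\coloneqq\frac{1+\delta}{1-\delta}\,\lambda,\qquad\text{so that}\quad\frac1s\le\kappa^2\le\frac{1+C\delta}s.
$$
Let $\nu_\theta$ be the measure whose density with respect to $\mu$ is
$$
f_\theta(x)\coloneqq\prod_{j=1}^n\Big(1+u(x(j))\,\sigma\big(\ip{\theta_j}{\psi_j(x)}\big)\Big).
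$$
The $j$-th factor is a conditional density of $x(j)$ given the earlier coordinates, so $\nu_\theta$ is a probability measure. Since $\sigma$ is odd, $\E_\theta f_\theta(x)=1$ for each $x$. By \eqref{eq:u}, the moment vector $M\coloneqq\E_{\nu_\theta}\phi$ has zero remainder, and its blocks are
$$
M_j=\Psi_j(\theta_j),\qquad\Psi_j(t)\coloneqq\E_{\nu_\theta}\big[\psi_j\,\sigma(\ip t{\psi_j})\big].
$$
The map $\Psi_j$ depends only on $\theta_1,\ldots,\theta_{j-1}$.

The key fact is that threshold functions of degree $d-1$ cannot distinguish $\nu_\theta$ from $\mu$.

\begin{lemma}[Lower degrees do not see the tilt]\label{lem:fool}
Let $\Delta(\theta)$ be the supremum of $|\nu_\theta\{Q>0\}-\mu\{Q>0\}|$ over polynomials $Q$ of degree at most $d-1$. For each fixed $\eta>0$, the probability that $\Delta(\theta)>\eta$ is negligible.
\end{lemma}

\begin{proof}
Let $r=\lfloor1/(2\omega^2\kappa^2)\rfloor$, which is of order $s$. We construct points $x_1',\ldots,x_r'$ such that each has law $\nu_\theta$ given $\theta$, while their unconditional joint law is almost $\mu^r$.

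Suppose that the first $j-1$ coordinates of all the points have been constructed, using only $\theta_1,\ldots,\theta_{j-1}$ and auxiliary randomness. Let $\Phi_j$ be the matrix with rows $\psi_j(x_k')$, and put $\Gamma=\omega^2\kappa^2\Phi_j\Phi_j^\tran$. Using fresh randomness, draw a centered Gaussian vector $\zeta\in\R^r$ with covariance
$$
I-\Gamma+\diag(\Gamma)\quad\text{if }\|\Phi_j\|^2\le2r,\qquad I\quad\text{otherwise}.
$$
In the first case $\Gamma\preceq I$, so this is a valid covariance. Let $\chi=\sign(\omega\Phi_j\theta_j+\zeta)\in\{-1,1\}^r$. Given $\chi$, draw the $x_k'(j)$ independently, with densities $1+\chi_ku/U$ with respect to the law of $\xi$.

In both cases each $\zeta_k$ is standard normal. Given $\theta$ and the earlier coordinates, $\chi_k$ therefore has mean $U\sigma(\ip{\theta_j}{\psi_j(x_k')})$. It follows that each $x_k'$ has law $\nu_\theta$ given $\theta$.

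Now condition only on the earlier coordinates, which are independent of $\theta_j$. If $\|\Phi_j\|^2\le2r$, then $\omega\Phi_j\theta_j+\zeta$ is a centered Gaussian vector with the diagonal covariance $I+\diag(\Gamma)$. So the $\chi_k$ are independent uniform signs, and the $x_k'(j)$ are independent copies of $\xi$. The points can thus be coupled with a sample from $\mu^r$ until the first $j$ with $\|\Phi_j\|^2>2r$. By Lemma~\ref{lem:cov}, their law is at negligible total variation distance from $\mu^r$.

Define $\Delta'$ like $\Delta$, with the empirical measure of the $x_k'$ in place of $\nu_\theta$. Since $r\gg N\ge n$, the bound \eqref{eq:vc} shows that $\P\{\Delta'>\eta/2\}$ is negligible. By Jensen's inequality,
$$
\Delta(\theta)\le\E[\Delta'\mid\theta]\le\eta/2+\P\{\Delta'>\eta/2\mid\theta\}.
$$
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Lower comparison]\label{lem:lower}
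Uniformly over convex $1$-Lipschitz functions $G$,
$$
\E G\big((1-\delta)\theta\big)\le\E G(M)+o(1).
$$
\end{lemma}

\begin{proof}
{\bf Step 1. A Gaussian inequality.}
Let $g$ be a standard Gaussian vector and $a>0$. Let $H$ be convex and Lipschitz, and let $\Xi$ be even and convex with Lipschitz gradient. Then
\begin{equation}\label{eq:hu}
\E H\big(ag+\nabla\Xi(g)\big)\ge\E H(ag).
\end{equation}
This is a variant of inequalities of Hu \cite{Hu} and Harg\'e \cite{Harge}. To prove it, we may assume by mollification that $H$ is smooth, with bounded Hessian. By convexity, the difference of the two sides is at least $\E\ip{\nabla H(ag)}{\nabla\Xi(g)}$. Since $\E\nabla\Xi(g)=0$, the Gaussian covariance identity expresses this as
$$
a\int_0^1\E\tr\Big[\nabla^2H(ag)\,\nabla^2\Xi\big(tg+\sqrt{1-t^2}\,g'\big)\Big]\,dt\ge0,
$$
where $g'$ is an independent copy of $g$.

\medskip
{\bf Step 2. The maps $\Psi_j$ are strongly monotone near the origin.}
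The map $\Psi_j$ is the gradient of an even convex function. For a unit vector $w$, put $Q=\ip w{\psi_j}$. For any $R>0$,
\begin{align*}
w^\tran\nabla\Psi_j(t)\,w
&=\E_{\nu_\theta}Q^2e^{-\omega^2\ip t{\psi_j}^2/2}\\
&\ge\E_{\nu_\theta}\min(Q^2,R)-R\,\E_{\nu_\theta}\min\big(\omega^2\ip t{\psi_j}^2,1\big)\\
&\ge1-C/R-R\omega^2|t|^2-4R\Delta(\theta).
\end{align*}
In the last line we replaced $\nu_\theta$ by $\mu$, integrating over level sets, and used $\E_\mu Q^2=1$ and $\E_\mu Q^4\le C$. Fix $R$ large and then $c_0>0$ small. By Lemma~\ref{lem:fool}, the events
$$
\mathcal G_j\coloneqq\{\nabla\Psi_j(t)\succeq(1-\delta)I\ \text{ for all }|t|\le c_0\}
$$
all hold outside an event of negligible probability. Note that $\mathcal G_j$ depends only on $\theta_1,\ldots,\theta_{j-1}$.

\medskip
{\bf Step 3. Replacing the blocks.}
The even convex function $\Xi_0(t)=(|t|-c_0/2)_+^2$ has Hessian at least $I$ for $|t|\ge c_0$. Let $\tilde M$ have blocks
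$$
\tilde M_j=\Psi_j(\theta_j)+\nabla\Xi_0(\theta_j)\quad\text{on }\mathcal G_j,\qquad
\tilde M_j=\theta_j\quad\text{otherwise}.
$$
Given $\theta_1,\ldots,\theta_{j-1}$, the difference $\tilde M_j-(1-\delta)\theta_j$ is the Lipschitz gradient of an even convex function of $\theta_j$. Applying \eqref{eq:hu} to one block at a time, as in Lemma~\ref{lem:upper}, gives $\E G((1-\delta)\theta)\le\E G(\tilde M)$.

Since $\kappa^2N\to0$, we have $\max_j|\theta_j|\le c_0/2$ except with probability $ne^{-cs}$. Hence the event $\tilde M\ne M$ has negligible probability. Moreover, $|\tilde M-M|\le|M|+2|\theta|$, and $\E|M|^2\le\E_\mu|\phi|^2=O(D)$ because $\E_\theta f_\theta=1$. The Cauchy--Schwarz inequality gives $\E|\tilde M-M|=o(1)$.
\end{proof}

\subsection{The cost of the tilt}

\begin{lemma}\label{lem:cost}
We have $\E\dist(M,B)\to0$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$, small in terms of $\e$. Let $S$ be the set of $x$ with $|\psi(x)|^2\le2N$ and $\sum_j|\psi_j(x)|^2\le(1+\delta)D$. By Lemma~\ref{lem:cov}, $\mu(S^c)$ is negligible. Taylor's formula, \eqref{eq:u} and $|\sigma(y)|\le|y|$ give
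\begin{align*}
a_j(x)&\coloneqq\E_{\xi,\theta_j}\Big(1+u(\xi)\,\sigma\big(\ip{\theta_j}{\psi_j(x)}\big)\Big)^{1+t}\\
&\le1+\frac{t(1+t)}2(1+\delta)\kappa^2|\psi_j(x)|^2+C\kappa^3|\psi_j(x)|^3.
\end{align*}
On $S$ we have $\kappa|\psi_j|=o(1)$, and so $\prod_ja_j\le\exp((1+C\delta)t(1+t)\ell)$. Integrating out the pairs $(\theta_j,x(j))$ in the order $j=n,\ldots,1$ shows that $\E_\theta\E_\mu[f_\theta^{1+t}/\prod_ja_j]=1$. Therefore the function $f^*=f_\theta\one_{S\cap\{f_\theta>T\}}$ satisfies
$$
\E_\theta\E_\mu(f^*)^{1+t^2}\le T^{-t(1-t)}\,\E_\theta\E_\mu f_\theta^{1+t}\one_S
\le\exp\Big(t\ell\big[(1+C\delta)(1+t)-(1-t)(1+\e/2)\big]\Big).
$$
The bracket is negative when $t$ and $\delta$ are small in terms of $\e$, so this bound tends to $0$.

The function $f_\theta\one_{S\cap\{f_\theta\le T\}}$ is admissible in the definition of $B$. Hence
$$
\dist(M,B)\le|\E_\mu f^*\phi|+\E_\mu f_\theta|\phi|\one_{S^c}.
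$$
By H\"older's inequality and \eqref{eq:hyper}, the first term equals $\sup_{|w|=1}\E_\mu f^*\ip w\phi\le C\|f^*\|_{L^{1+t^2}(\mu)}$, whose mean tends to $0$. The second term has mean $\E_\mu|\phi|\one_{S^c}\le C\sqrt{D\mu(S^c)}=o(1)$.
\end{proof}

We can now prove \eqref{eq:goal}. The function $G=\dist(\cdot,B)$ is convex and $1$-Lipschitz, and $(1+\delta)\lambda g$ has the same law as $(1-\delta)\theta$. Lemmas~\ref{lem:upper}, \ref{lem:lower} and \ref{lem:cost} give
$$
\E G\big((1+\delta)\tilde z\big)\le\E G\big((1-\delta)\theta\big)+o(1)\le\E G(M)+o(1)=o(1).
$$
Since $|z-\tilde z|\to0$ in probability, \eqref{eq:goal} follows, and so does Theorem~\ref{thm:depth}. \qed

\section{Polynomials in Sub-Gaussian Variables}

\subsection{Basic Properties}

We use the following standard facts. For each fixed $p\ge2$ and every polynomial $P$ of degree at most $2d$,
\begin{equation}\label{eq:hyper}
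\|P\|_{L^p(\mu)}\le C_p\|P\|_{L^2(\mu)}.
\end{equation}
To see this, apply the inequality $\|Y\|_p^2\le\|\E[Y|\mathcal F]\|_p^2+(p-1)\|Y-\E[Y|\mathcal F]\|_p^2$ of \cite{Rio} in each coordinate. It gives $\|P\|_p^2\le\sum_S(p-1)^{|S|}\|P_S\|_p^2$, where $P_S$ is the component of the orthogonal expansion of $P$ that involves exactly the variables in $S$. Each $P_S$ lies, up to relabeling, in a fixed finite-dimensional space, on which all norms are equivalent.

For every unit vector $w\in\R^D$ and $t>0$,
\begin{equation}\label{eq:tail}
\mu\{|\ip w{x^{\otimes d}}|\ge t\}\le2\exp(-ct^{2/d}).
\end{equation}
Indeed, $\xi$ is dominated in convex order by $C\gamma$, and the polynomial is affine in each variable. So its $L^p$ norm is at most $(Cp)^{d/2}$, by Gaussian hypercontractivity.

Finally, the Paley--Zygmund inequality applied to $Y_+$ gives
\begin{equation}\label{eq:pz}
\E Y=0,\quad\E Y^2=1,\quad\E Y^4\le C\quad\Longrightarrow\quad\P\{Y\ge c\}\ge c,
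\end{equation}
where $c>0$ depends only on $C$.

\subsection{Sampling Bounds}

Let $Q$ range over a linear space of functions of dimension $v$. The class of sets $\{Q>0\}$ has VC dimension at most $v$, and so does the class of sets $\{Q\ge0\}$. Let $H$ range over either class, and let $\mu_r$ be the empirical measure of $r\ge v$ independent samples from $\mu$. The Vapnik--Chervonenkis inequality \cite[Chapters~12--13]{DGL} and the $\e$-net theorem \cite{BEHW} state that
\begin{gather}
\P\Big\{\sup_H|\mu_r(H)-\mu(H)|>\eta\Big\}\le8(er/v)^ve^{-r\eta^2/32},\label{eq:vc}\\
\P\big\{\exists H:\ \mu(H)\ge p,\ \mu_r(H)=0\big\}\le2(2er/v)^v2^{-pr/2}\qquad(pr\ge8).\label{eq:net}
\end{gather}

\subsection{Random Tensors}

\begin{lemma}[Restricted isometry]\label{lem:rip}
Suppose that $K\gg D$ and $\log K\ll n$. For every $\delta\in(0,1)$ there is $c>0$ such that, with probability $1-o(1)$, inequality \eqref{eq:rip} holds for all $\beta$ with at most $k_0=\lfloor c(n/L)^d\rfloor$ nonzero entries.
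\end{lemma}

\begin{proof}
For any $R>0$,
$$
\Big(\sum_j\min(x(j)^2,R)-dR\Big)_+^d\le d!\,|x^{\otimes d}|^2\le|x|^{2d}.
$$
Taking $R$ large and using Bernstein's inequality, we find that $\big||X_k|^2/D-1\big|\le\delta/2$ for all $k$, except with probability $2Ke^{-c'n}=o(1)$.

For the cross terms we use the following form of \cite[Theorem~2.1, Case~2]{GLPT}. Let $X_1,\ldots,X_K$ be independent vectors whose marginals obey the tail bound in \eqref{eq:tail}. For $k_0\le K$ and $t>0$, put
$$
M_0=\max_k|X_k|,\qquad M_1=\sqrt{k_0}\,\log^{d/2}(eK/k_0),\qquad\rho=K^{-2}+K^2\exp(-c't^{2/d}).
$$
If $\rho<1/32$, then with probability at least $1-\sqrt\rho$, all unit vectors $\beta$ with at most $k_0$ nonzero entries satisfy
$$
\Big|\sum_{k\ne l}\beta_k\beta_l\ip{X_k}{X_l}\Big|\le C\big(\sqrt\rho\,M_0^2+(t+M_1)M_0+M_1^2\big).
$$
Take $t=\sqrt{cD}$. Then $\rho\to0$. Also $\log(eK/k_0)=(1+o(1))L$, so $M_1\le C\sqrt{cD}$. For small $c$, the cross terms are at most $\delta D/2$.
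\end{proof}

The last lemma uses the notation of Appendix~\ref{a:depth}.

\begin{lemma}[Covariance in degree $d-1$]\label{lem:cov}
Let $d\ge2$ and $N\ll r\le n^d$, and draw $x_1,\ldots,x_r$ independently from $\mu$. Independently of them, let $V_k$ be i.i.d.\ copies of a fixed bounded variable $V>0$. For each $\delta>0$, outside an event of negligible probability,
$$
\max_k|\psi(x_k)|^2\le2N,\qquad\max_k\sum_j|\psi_j(x_k)|^2\le(1+\delta)D,
$$
and the matrix $\hat\Sigma=\frac1r\sum_kV_k\psi(x_k)\psi(x_k)^\tran$ satisfies $\|\hat\Sigma\|\le\E V+\delta$.
\end{lemma}

\begin{proof}
Each summand of $|\psi_j|^2$ has bounded variance and is independent of all but $O(N/n)$ of the others. By \eqref{eq:hyper}, $|\psi_j|^2-N_j$ has $L^p$ norm at most $C_pN/\sqrt n$. The same holds for $|\psi|^2-N$. The first two claims follow from the triangle inequality, Markov's inequality and a union bound.

Tikhomirov \cite[Corollary~2]{Tikh} proved the following. Let $v_1,\ldots,v_r$ be i.i.d.\ centered isotropic vectors in $\R^N$ whose one-dimensional marginals have bounded sixth moments, and let $r\ge2N$. Then, with probability at least $1-1/N$,
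$$
\Big\|\frac1r\sum_kv_kv_k^\tran-I\Big\|\le C\Big(\frac{\max_k|v_k|^2}r+\sqrt{\frac Nr}\Big).
$$
Apply this to $v_k=\pm\sqrt{V_k/\E V}\,\psi(x_k)$, with independent random signs. It gives $\P\{\|\hat\Sigma-(\E V)I\|>t\}=O(1/n)$ for every fixed $t>0$.

To improve the probability, let $\hat\Sigma'$ be an independent copy of $\hat\Sigma$. Then $S=\hat\Sigma-\hat\Sigma'$ is a sum of $r$ independent, symmetrically distributed matrices $Y_k$. The Hoffmann-J{\o}rgensen inequality \cite[Proposition~6.7]{LT} states that
$$
\P\{\|S\|>3t\}\le4\,\P\{\|S\|>t\}^2+\P\Big\{\max_k\|Y_k\|>t\Big\}.
$$
The last term is negligible by the first claim. Iterating, we see that $\P\{\|S\|>t\}$ is negligible for every fixed $t>0$. Finally, $\|\hat\Sigma'\|\le\E V+\delta/2$ with probability at least $1/2$, so $\P\{\|\hat\Sigma\|>\E V+\delta\}\le2\,\P\{\|S\|>\delta/2\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BV} P.~Baldi and R.~Vershynin. A theory of capacity and sparse neural encoding. arXiv:2102.10148, 2021.

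\bibitem{BKNLL} N.~Barnfield, J.~Kim, E.~Nichani, J.~D.~Lee, and Y.~M.~Lu. Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

\bibitem{BLM} M.~Bayati, M.~Lelarge, and A.~Montanari. Universality in polytope phase transitions and message passing algorithms. {\em Ann. Appl. Probab.} 25, 2015.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. {\em J. ACM} 36, 1989.

\bibitem{CS} E.~Cand\`es and P.~Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. {\em Ann. Statist.} 48, 2020.

\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore. Compressed sensing and best $k$-term approximation. {\em J. Amer. Math. Soc.} 22, 2009.

\bibitem{Cover} T.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. {\em IEEE Trans. Electron. Comput.} 14, 1965.

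\bibitem{DP} D.~Davis and S.~Power. The sharp one-dimensional convex sub-Gaussian comparison constant. arXiv:2604.03170, 2026.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. {\em A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{DT} D.~Donoho and J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. {\em J. Amer. Math. Soc.} 22, 2009.

\bibitem{DFM} M.~Dyer, Z.~F\"uredi, and C.~McDiarmid. Volumes spanned by random points in the hypercube. {\em Random Structures Algorithms} 3, 1992.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer, and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. {\em Ann. Probab.} 48, 2020.

\bibitem{FJ} A.~Fengler and P.~Jung. On the restricted isometry property of centered self Khatri--Rao products. arXiv:1905.09245, 2019.

\bibitem{Gardner} E.~Gardner. The space of interactions in neural network models. {\em J. Phys. A} 21, 1988.

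\bibitem{GLPT} O.~Gu\'edon, A.~Litvak, A.~Pajor, and N.~Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. {\em J. Eur. Math. Soc.} 19, 2017. arXiv:1509.02322.

\bibitem{Harge} G.~Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. {\em Probab. Theory Related Fields} 130, 2004.

\bibitem{Hu} Y.~Hu. It\^o--Wiener chaos expansion with exact residual and correlation, variance inequalities. {\em J. Theoret. Probab.} 10, 1997.

\bibitem{Kuch} F.~Kuchelmeister. On the probability of linear separability through intrinsic volumes. arXiv:2404.12889, 2024.

\bibitem{LT} M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{Luh} K.~Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858, 2026.

\bibitem{MRSS} A.~Montanari, F.~Ruan, B.~Saeed, and Y.~Sohn. Universality of max-margin classifiers. Preprint, 2023.

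\bibitem{Rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. {\em J. Theoret. Probab.} 22, 2009.

\bibitem{Tikh} K.~Tikhomirov. Sample covariance matrices of heavy-tailed distributions. {\em Int. Math. Res. Not.}, 2018. arXiv:1606.03557.

\bibitem{TF} M.~Tsodyks and M.~Feigel'man. The enhanced storage capacity in neural networks with low activity level. {\em Europhys. Lett.} 6, 1988.

\bibitem{vH} R.~van Handel. On the subgaussian comparison theorem. Preprint, 2025.

\end{thebibliography}

\end{document}
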